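# Finding the Right Queries Is Hard: An Exponential Gap in Active Model Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many labels a polynomial-time active learner needs in order to classify as well as a convex aggregate of $M$ binary models. Under the planted clique conjecture, it can need exponentially more than the optimum. We construct problems on which stochastic mirror descent, given a suitable fixed query rule, reaches excess error $\varepsilon$ from $\mathrm{polylog}(1/\varepsilon)$ labels. Every polynomial-time learner needs $\varepsilon^{-2+\delta}$ labels on these problems, for an arbitrarily small constant $\delta>0$. This is essentially what passive mirror descent uses. The bound holds even when the unlabeled distribution is known, the model is well specified, and the noise rate is an arbitrarily small constant.

We also prove a converse. If some learner with $n$ labels can certify where its estimates are accurate, then a polynomial-time mirror descent algorithm can do so with $O(n^2\log M)$ labels.

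## 1 Introduction

Labels usually cost far more than unlabeled data. An active learner tries to save labels by choosing which points to query, and the savings can be exponential. However, the general procedures that find these savings search the whole hypothesis class. Practical procedures use a simple query rule and a convex loss. It is natural to ask what they lose.

Model aggregation is a clean setting for this question. We are given models $\mathcal B=\{b_1,\dots,b_M\}$, with $b_j:\mathcal X\to\{-1,+1\}$ and $M\ge2$. Write $b(x)=(b_1(x),\dots,b_M(x))$, let $\Delta_M$ be the simplex, and let
$$\mathcal F=\{x\mapsto\langle\theta,b(x)\rangle:\theta\in\Delta_M\}$$
be the set of convex aggregates (Nemirovski, 2000). Fitting an aggregate is a convex problem. Juditsky et al. (2005) showed that one pass of stochastic mirror descent (SMD) over $n$ labeled points has excess risk $O(\sqrt{\log(M)/n})$.

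Ganti (2015) gave an active version, SMD-AMA, which favours points where the current aggregate is uncertain. It saves labels in experiments. He left open the trade-off between test error and the number of queries. **We ask whether any efficient algorithm can obtain the label savings that an aggregation problem offers.**

**Contributions.** The answer is no, and the loss is as large as it could be. Theorem 1 gives problems with two properties.

- There is a fixed query rule with which SMD reaches excess error $\varepsilon$ from $\mathrm{polylog}(1/\varepsilon)$ labels.
- No polynomial-time learner, stream based or pool based, improves the exponent in the $\varepsilon^{-2}\log M$ labels used by passive SMD.

Once the rule is known, learning takes one pass of mirror descent. The whole difficulty therefore lies in choosing the queries. The gap stays exponential if the learner may query any point as often as it likes. In that case the tight exponent is $1$.

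Theorem 2 identifies savings that can always be found. A learner is usually allowed to be wrong on an unknown set of mass $\varepsilon$. If it must name that set, the gap between efficient and inefficient learners is at most quadratic, up to a factor $\log M$.

Section 2 states the hardness assumption, and Section 3 describes the algorithms. Section 4 states and proves the theorems. Section 5 discusses earlier work, and Section 6 shows that the lower bounds are tight.

## 2 A brief introduction to planted clique

A test is given a graph on $V$ vertices. In the *null* case, each edge is present independently with probability $1/2$. In the *planted* case, a uniformly random set of $\kappa_V$ vertices is also made into a clique (Jerrum, 1992). Polynomial-time tests are known only when $\kappa_V=\Omega(\sqrt V)$ (Alon et al., 1998).

**Assumption 1.** If $\kappa_V\le V^{1/2-\beta}$ for a constant $\beta>0$, then for every randomized polynomial-time test, the sum of the two error probabilities has limit inferior at least $1/2$.

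This follows from the usual form of the planted clique conjecture, which has $1$ in place of $1/2$ (Brennan et al., 2018).

## 3 Algorithm Design

Examples $(x,y)$ have marginal $P_{\mathcal X}$ and labels $y\in\{-1,+1\}$. We work with a well-specified model.

**Assumption 2.** The regression function $f(x)=\mathbb E[y\mid x]$ belongs to $\mathcal F$.

The excess error of a classifier $h$ is
$$\mathcal E(h)=\mathbb P(h(x)\ne y)-\mathbb P(\operatorname{sgn}f(x)\ne y)=\mathbb E\big[|f|\,\mathbf 1\{h\ne\operatorname{sgn}f\}\big].$$
The condition $|f|\ge\gamma$ says that the noise rate is at most $(1-\gamma)/2$ everywhere.

**Learners and oracles.** A learner receives $\varepsilon$ and a description from which it can evaluate the models and sample $P_{\mathcal X}$. It may return any classifier, as a circuit. It is *efficient* if it runs in time polynomial in $M$, $1/\varepsilon$ and the length of the description. It obtains labels in one of two ways.

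- With the *pool oracle*, it draws a pool of i.i.d. examples with hidden labels and adaptively chooses which labels to reveal. Stream based learners such as SMD-AMA are a special case.
- With the *membership oracle*, it submits any $x$ and receives a fresh label from $\mathbb P(y\mid x)$.

**Mirror descent with a query rule.** A query rule is a function $p:\mathcal X\to(0,1]$.

> **Algorithm 1** (Input: query rule $p$, budget $n\ge\log M$)
>
> 1. Set $\theta_0=(1/M,\dots,1/M)$ and $\eta=\frac12\sqrt{\log(M)/n}$.
> 2. For $t=1,\dots,n$, with $f_t=\langle\theta_{t-1},b\rangle$:
>    - Read the stream, querying each $x$ with probability $p(x)$, until a labeled point $(x_t,y_t)$ is obtained.
>    - Set $g_t=(f_t(x_t)-y_t)\,b(x_t)$ and $\theta_{t,j}\propto\theta_{t-1,j}e^{-\eta g_{t,j}}$.
> 3. Return $\hat f=\frac1n\sum_t f_t$.

The queried points are i.i.d. with law $\mu\propto p\cdot P_{\mathcal X}$. Let $\|\cdot\|_\mu$ be the $L_2(\mu)$ norm. If $f=\langle\theta,b\rangle$, the conditional mean of $\langle g_t,\theta_{t-1}-\theta\rangle$ is $\|f_t-f\|_\mu^2$. The standard regret bound (Lemma 3 in the appendix) and Jensen's inequality give
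$$\mathbb E\|\hat f-f\|_\mu^2\le4\sqrt{\log(M)/n}.\tag{1}$$

**Definition 1.** The pair $(\mathcal B,P_{\mathcal X})$ is *$(n,\gamma,\varepsilon)$-easy* if there is a query rule $p\ge\varepsilon$ with the following property. For every $f\in\mathcal F$, with probability at least $9/10$, Algorithm 1 returns $\hat f$ with $P_{\mathcal X}(|\hat f-f|\ge\gamma)\le\varepsilon$.

On an easy pair, Algorithm 1 reads at most $n/\varepsilon$ points in expectation. If $|f|\ge\gamma$, its guarantee gives $\mathcal E(\operatorname{sgn}\hat f)\le\varepsilon$.

**Definition 2.** An *$(n,\gamma,\varepsilon)$-certifier* is a procedure, efficient or not, that makes $n$ membership queries and returns a function $\hat f$ and a set $\mathcal C$ with $P_{\mathcal X}(\mathcal C)\ge1-\varepsilon$. For every $f\in\mathcal F$, with probability at least $9/10$, it must satisfy $|\hat f-f|<\gamma$ on all of $\mathcal C$.

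The two guarantees differ only in whether the exceptional set is named.

**Design of an efficient certifier.** Let $\mathcal X$ be finite and let $c_0=5\cdot10^{-6}$. Given the current aggregate $f_t$, define
$$v_t(x)=1-f_t(x)^2+\tfrac1n,\qquad \rho_t(f',x)=\frac{(f'(x)-f_t(x))^2}{v_t(x)}.$$
The quantity $v_t$ is essentially the query probability of SMD-AMA. We use it only to scale gradients. For a distribution $q$ on $\mathcal X$, put
$$\lambda_{t,x}(q)=\min\big\{\mathbb E_{z\sim q}\,\rho_t(f',z):f'\in\mathcal F,\ |f'(x)-f_t(x)|\ge2\gamma\big\},$$
$$\Phi_t(q)=\mathbb E_{x\sim P_{\mathcal X}}\min\{1,\ n\lambda_{t,x}(q)/c_0\},$$
with $\min\emptyset=\infty$. Thus $\lambda_{t,x}(q)$ measures how well queries from $q$ expose every aggregate that is far from $f_t$ at $x$.

> **Algorithm 2** (Input: $n,\gamma,\varepsilon$)
>
> 1. Set $\theta_0=(1/M,\dots,1/M)$, $\eta=c_0/(80n)$ and $m=\lceil\log(M)/\eta^2\rceil$.
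> 2. For $t=1,\dots,m$, with $f_t=\langle\theta_{t-1},b\rangle$:
>    - Find $q_t$ with $\Phi_t(q_t)\ge\max_q\Phi_t(q)-\varepsilon$. Query $x_t\sim q_t$.
>    - Set $g_{t,j}=(f_t(x_t)-y_t)(b_j(x_t)-f_t(x_t))/v_t(x_t)$ and $\theta_{t,j}\propto\theta_{t-1,j}e^{-\eta g_{t,j}}$.
> 3. For a uniformly random $t$, return $f_t$ and $\mathcal C_t=\{x:n\lambda_{t,x}(q_t)\ge c_0/2\}$.

## 4 Label Complexity Analysis

**Theorem 1.** *Suppose Assumption 1 holds. For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Call a learner* successful *if, for all small $\varepsilon$, it returns $h$ with $\mathcal E(h)\le\varepsilon$ with probability at least $2/3$ whenever*

- *$M\le\varepsilon^{-C}$,*
- *$(\mathcal B,P_{\mathcal X})$ is $(n,\gamma,\varepsilon)$-easy for some $n\le\log^C(1/\varepsilon)$, and*
- *$f\in\mathcal F$ satisfies $|f|\ge\gamma$ everywhere.*

*Then, for every $\delta\in(0,1/2)$:*

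*(a) No efficient learner that uses at most $\varepsilon^{-2+\delta}$ labels from the pool oracle is successful.*

*(b) No efficient learner that uses at most $\varepsilon^{-1+\delta}$ labels from the membership oracle is successful. This holds even if $\mathcal X$ is a finite set that is listed explicitly.*

**Theorem 2.** *Let $\mathcal X$ be finite, with $P_{\mathcal X}$ and the models listed explicitly. If an $(n,\gamma,\varepsilon)$-certifier exists, then Algorithm 2 is an $(O(n^2\log M),2\gamma,6\varepsilon)$-certifier. It runs in time polynomial in the size of its input, $n$ and $1/\varepsilon$.*

As usual, we ignore the rounding of real numbers.

### 4.1 The instances

Fix an integer $r$ with $1-2^{1-r}>\gamma$. Put $\pi=2^{-r}$ and $C=6r+4$. For $z\in\{\pm1\}^D$ and $I=(i_1,\dots,i_{3r})\in[D]^{3r}$, let
$$\phi_I(z)=1-2\prod_{l=1}^r\frac{1+z_{i_{3l-2}}z_{i_{3l-1}}z_{i_{3l}}}{2}.$$
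This is a $\pm1$-valued polynomial of degree at most $3r$.

An *instance* is described by $G$ matrices $A^1,\dots,A^G\in\{\pm1\}^{N\times D}$. A point chooses one row of each matrix, so $\mathcal X=[N]^G$, and $P_{\mathcal X}$ is uniform. The $M=GD^{3r}$ models are
$$b_{a,I}(x)=\phi_I(\text{row }x_a\text{ of }A^a),\qquad a\in[G],\ I\in[D]^{3r}.$$

In a *planted instance*, one matrix $A^{a^*}$ equals $1$ on a block $S\times J$, and all other entries are independent uniform signs. Write $s=|S|$. We assume, for a constant $c>0$, that
$$D,G\le N^2,\qquad N^c\le s\le N/2,\qquad |J|\ge N^{0.4}.\tag{2}$$
Limits are taken as $N\to\infty$, uniformly over $a^*,S,J$.

**Lemma 1.** *Let $p(x)=1$ if $x_{a^*}\in S$, and $p(x)=s/(N-s)$ otherwise. With probability $1-o(1)$, a planted instance has the following property. For every $f\in\mathcal F$, Algorithm 1 with rule $p$ and $n=O(\log^{6r+1}N)$ labels satisfies, with probability at least $9/10$,*
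$$P_{\mathcal X}(|\hat f-f|\ge\gamma)=O(N^{-1}\log^{3r+1}N).$$

The proof is in the appendix. The idea is that a low-degree polynomial of random signs with small norm is almost never large. Only the planted rows can hide a large discrepancy, and $p$ spends half of its queries on them.

Call labels *ideal* if they are independent, equal $-1$ when $x_{a^*}\in S$, and equal $-1$ with probability $\pi$ otherwise.

**Lemma 2.** *With probability $1-o(1)$, a planted instance has an aggregate $f^\circ\in\mathcal F$ with $|f^\circ|\ge\gamma$ that is negative exactly when $x_{a^*}\in S$. Moreover, for any learner using at most $N$ labels, replacing labels drawn from $f^\circ$ by ideal labels changes the law of its run by $o(1)$ in total variation.*

*Proof.* Let $f^\circ$ be the average of $b_{a^*,I}$ over $I\in J^{3r}$. Let $u_i$ be the mean of row $i$ of $A^{a^*}$ over the columns $J$. When $x_{a^*}=i$,
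$$\mathbb P(y=-1\mid x)=\frac{1-f^\circ(x)}2=\Big(\frac{1+u_i^3}{2}\Big)^r.$$
This equals $1$ for $i\in S$. By Hoeffding's inequality, with probability at least $1-2/N$, every $i\notin S$ has $u_i^2\le4\log(N)/|J|$. For those rows the probability above is $\pi+O((\log(N)/|J|)^{3/2})$, so $f^\circ\ge\gamma$ for large $N$.

Each label therefore contributes $O((\log(N)/|J|)^3)$ to the Kullback–Leibler divergence between the two runs. By (2), the total is $O(N^{-0.2}\log^3N)$. Pinsker's inequality finishes the proof. ∎

### 4.2 Proof of Theorem 1

Suppose a successful efficient learner exists. We always cut it off at its time and label bounds. We will build a test for planted clique whose two error probabilities sum to at most $1/3+o(1)$, contradicting Assumption 1.

Set
$$\beta=\delta/8,\qquad K=\lceil D^{1/2-\beta}\rceil,\qquad\varepsilon=D^{-1/2-\beta}/\log D.$$
The input graph has $3D$ vertices, and in the planted case the clique has size $3K$. Split the vertices into three equal parts. Let $A$ and $A'$ be the $\pm1$ adjacency matrices from the first part to the second and third parts, respectively.

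In the planted case we condition on the location of the clique. With probability $1-o(1)$, each part contains between $K/2$ and $2K$ clique vertices, and we assume this. Let $J$ be the set of clique vertices in the second part.

Both reductions below use planted instances that satisfy (2), $M\le\varepsilon^{-C}$, and
$$N^{-1}\log^{3r+1}N\ll\varepsilon\ll s/N.$$
In both, the label budget is at most $N$. By Lemma 1, such an instance is easy in the required sense with probability $1-o(1)$. Lemma 2 then gives the following fact.

> $(\star)$ On a planted instance with ideal labels, with probability at least $2/3-o(1)$, the learner returns $h$ with $P_{\mathcal X}(h\ne\operatorname{sgn}f^\circ)\le\varepsilon/\gamma=o(s/N)$.

**Part (a).** There are two obstacles. We must produce labels correlated with $S$ without knowing $S$. We must also stop the learner from querying one row of $A^{a^*}$ many times. For the first, we draw the labels before placing the rows. For the second, we hide $A^{a^*}$ among many other matrices.

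Let
$$R=\lceil4/\delta\rceil,\qquad w=\pi^R,\qquad N=2D/w,\qquad G=N^2.$$
The budget $n=\lfloor\varepsilon^{-2+\delta}\rfloor$ is at most $N^{1-\delta/4}$ for large $D$. The test proceeds as follows.

1. Draw $W\in\{\pm1\}^{N\times R}$ with independent entries, each equal to $-1$ with probability $\pi$. Let $Z$ be the set of rows of $W$ that are entirely $-1$. If $|Z|<D$, answer "null". Since $\mathbb E|Z|=2D$, this has probability $o(1)$.
2. Draw $a^*$ uniformly from $[G]$. Place the rows of $A$ in $A^{a^*}$, at distinct uniformly random positions in $Z$. Fill all other rows of all matrices with uniform signs.
3. Draw a pool and run the learner. Give the label $W_{i,l}$ to the $l$-th queried pool point that has $x_{a^*}=i$. If $l>R$ is ever needed, declare an *overflow* and answer "planted".
4. For each $i\in[N]$, evaluate the returned $h$ at a random point with $x_{a^*}=i$. Let $\hat S$ be the set of $i$ that get the value $-1$. Answer "planted" if $|\hat S|\ge K/4$ and at least $K/4$ columns of $A^{a^*}$ have mean at least $1/2$ over $\hat S$. Otherwise answer "null".

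*The null case.* The matrices are uniform and independent of $(W,a^*)$. For the analysis, ignore the early exit in Step 1, extend $W$ with further independent columns, and let the learner continue past an overflow. Each answer reads a new entry of $W$, so the answers are i.i.d. whatever $a^*$ is. Hence the pool and the set of queried indices are jointly independent of $a^*$.

Let $T=\mathrm{poly}(N)$ be the pool size. For a set $Q$ of at most $n$ pool indices, let $Y_Q$ be the fraction of coordinates $a\in[G]$ in which some $R+1$ points of $Q$ agree. By the independence just shown,
$$\mathbb P(\text{overflow})\le\mathbb E\max_QY_Q.$$
For fixed $Q$, the variable $Y_Q$ is an average of $G$ independent indicators. Each has mean at most $n^{R+1}N^{-R}\le N^{-\delta/4}$. There are at most $(T+1)^n$ sets $Q$, so the maximal inequality for sub-Gaussian variables gives
$$\mathbb E\max_QY_Q\le N^{-\delta/4}+\sqrt{\frac{n\log(T+1)}{2G}}=o(1).$$

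Step 4 answers "planted" only if $A^{a^*}$ has a submatrix with both sides at least $K/4$ and mean at least $1/2$. This has probability at most $\sum_{i,j\ge K/4}N^{i+j}e^{-ij/8}=o(1)$. So the error in the null case is $o(1)$.

*The planted case.* Let $S$ be the set of positions given to the clique rows. Given $W$, it is a uniform $s$-subset of $Z$. Given $(W,S,a^*)$, the matrices form a planted instance.

Compare this with a second law for $(W,S)$. Under it, $S$ is a uniform $s$-subset of $[N]$, the rows of $W$ in $S$ are entirely $-1$, and the other entries are drawn as in Step 1. Under this law too, $S$ is a uniform $s$-subset of $Z$ given $W$. So it suffices to compare the marginals of $W$.

Their likelihood ratio is $\Lambda(W)=w^{-s}\,\mathbb P_{S'}(S'\subseteq Z)$, where $S'$ is a uniform $s$-subset of $[N]$. With $S''$ an independent copy of $S'$,
$$\mathbb E\Lambda^2=\mathbb E\,w^{-|S'\cap S''|}\le\Big(1+\frac{s}{Nw}\Big)^s\le e^{s^2/(2D)}=1+o(1).$$
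The first inequality is the comparison of sampling without and with replacement (Hoeffding, 1963, Theorem 4). The two laws are therefore $o(1)$ apart in total variation, and we may work under the second.

Extend $W$ with further columns drawn in the same way. The extended run then receives exactly ideal labels, so $(\star)$ applies to it. The actual run either overflows, and answers "planted", or coincides with the extended run.

When $h$ is as in $(\star)$, the expected size of $\hat S\triangle S$ is $o(s)$. So $|\hat S\triangle S|\le s/10$ with probability $1-o(1)$. Then $|\hat S|\ge K/4$, and every column in $J$ has mean at least $7/9$ over $\hat S$. The test thus answers "planted" with probability at least $2/3-o(1)$. This proves (a).

**Part (b).** Let
$$G=1,\qquad N=\lceil D^{1/2+2\beta}\rceil,\qquad L=\lfloor D/N\rfloor.$$
The budget $n=\lfloor\varepsilon^{-1+\delta}\rfloor$ satisfies $L/(n+1)\ge D^{\delta/8}$ for large $D$. Cut $A$ into $L$ disjoint blocks of $N$ rows. Each block describes an instance with $\mathcal X=[N]$.

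Run the learner independently on each block. Answer every query with an independent label that equals $-1$ with probability $\pi$. Let $Q$ contain all queried rows. From each block, also add to $Q$ a uniformly random row on which the returned classifier is $-1$, if there is one. Answer "planted" if and only if some column of $A'$ has sum at least $L/4$ over $Q$.

The entries of $A'$ not forced by the clique are uniform signs independent of $Q$, and $|Q|\le L(n+1)$. Except with probability $2De^{-L/(32(n+1))}=o(1)$, they contribute less than $L/4$ in absolute value to every column sum. So the error in the null case is $o(1)$. In the planted case, it suffices to show that $Q$ contains at least $L/2$ clique rows.

With probability $1-o(1)$, every block has between $D^\beta/2$ and $2D^\beta$ clique rows. The blocks are then independent planted instances satisfying (2). In one block, couple our run with a run on ideal labels, so that they agree until a row of $S$ is queried.

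Suppose the ideal run satisfies $(\star)$. Either our run has queried a row of $S$, or it returns the same $h$. In the second case, the added row lies in $S$ with probability $1-o(1)$. So each block independently contributes a clique row to $Q$ with probability at least $2/3-o(1)$. By Hoeffding's inequality, at least $L/2$ blocks do so with probability $1-o(1)$. This proves (b). ∎

### 4.3 Proof of Theorem 2

We first show that $\max_q\Phi_t(q)\ge1-2\varepsilon$ in every round. Consider the given certifier when the regression function is $f_t$. Let $q$ be the law of one of its $n$ queries, chosen uniformly. By Markov's inequality, the points $x$ with $\mathbb P(x\in\mathcal C)\ge1/2$ have mass at least $1-2\varepsilon$.

Fix such an $x$, and any $f'\in\mathcal F$ with $|f'(x)-f_t(x)|\ge2\gamma$. The event
$$\{x\in\mathcal C\ \text{ and }\ |\hat f(x)-f_t(x)|<\gamma\}$$
has probability at least $0.4$ under $f_t$ and at most $0.1$ under $f'$. Lemma 4 gives $n\,\mathbb E_q\rho_t(f',\cdot)\ge c_0$. Hence $n\lambda_{t,x}(q)\ge c_0$, which proves the claim. It follows that $\Phi_t(q_t)\ge1-3\varepsilon$, and so $P_{\mathcal X}(\mathcal C_t)\ge1-6\varepsilon$.

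Now let $f=\langle\theta,b\rangle$ be the true regression function. Condition on the past and on $x_t$, and evaluate all functions at $x_t$. Then
$$\mathbb E\langle g_t,\theta_{t-1}-\theta\rangle=\rho_t(f,x_t).$$
We also have $\sum_j\theta_{t-1,j}(b_j-f_t)^2=1-f_t^2\le v_t$ and $\mathbb E(f_t-y_t)^2\le1-f_t^2+2|f_t-f|$. Therefore
$$\mathbb E\sum_j\theta_{t-1,j}g_{t,j}^2\le1+\frac{2|f_t-f|}{v_t}\le2+\frac{(f_t-f)^2}{v_t^2}\le2+n\rho_t(f,x_t).$$

Since $\eta|g_{t,j}|\le4\eta n\le1$, Lemma 3 applies. With $\bar\rho=\frac1m\sum_t\mathbb E\rho_t(f,x_t)$, it gives $\bar\rho\le3\eta+\eta n\bar\rho$. Hence $\bar\rho\le4\eta=c_0/(20n)$.

By Markov's inequality, with probability at least $9/10$ the returned round has $\mathbb E_{q_t}\rho_t(f,\cdot)<c_0/(2n)$. Then $f$ cannot be feasible in the definition of $\lambda_{t,x}(q_t)$ for any $x\in\mathcal C_t$. That is, $|f_t-f|<2\gamma$ on $\mathcal C_t$.

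It remains to bound the running time. Each $\lambda_{t,x}$ is a minimum of linear functions of $q$, with coefficients in $[0,4n]$. Its value and a supergradient come from two convex quadratic programs, one for each sign of $f'(x)-f_t(x)$. So $\Phi_t$ is concave and $O(n^2)$-Lipschitz in the $\ell_1$ norm, and supergradient ascent finds $q_t$ in polynomial time. ∎

## 5 Related Work

Several active learners are known to compete with the optimal one. Dasgupta (2004) and Price and Zhou (2023) lose a factor logarithmic in the size of a finite class, and their running time is polynomial in that size. Price and Zhou also show that improving this logarithm is NP-hard. For a convex hull, the usual finite cover has quasi-polynomial size. Gonen et al. (2013) give a polynomial-time algorithm for halfspaces that loses a factor proportional to the dimension, which here is $M$. Theorem 1 shows that, for aggregation, a loss polynomial in $M$ cannot be avoided.

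Gaps between efficient and optimal sample sizes in passive learning go back to Decatur et al. (1999). Berthet and Rigollet (2013) derived such a gap from planted clique, and we follow them in using a bipartite part of the graph as data. The closest lower bound is that of Diakonikolas et al. (2023). They show that statistical query algorithms for noisy margin halfspaces need order $\varepsilon^{-2}$ samples where order $\varepsilon^{-1}$ suffice. Their gap is quadratic and concerns passive learning. Ours is exponential and applies to every efficient active learner.

Diakonikolas, Kane and Ma (2024) show that a pool of polynomial size is statistically weaker than membership queries. Our overflow bound, like their proof, takes a union bound over small subsets of the pool.

Certifiers are a form of the reliable learners of Rivest and Sloan (1988) and the KWIK learners of Li et al. (2008). Choosing queries against the closest alternative is due to Chernoff (1959). Pairing such a design with an online regression algorithm follows Foster et al. (2021). Theorem 2 adds a concave relaxation of the choice of the exceptional set, and a mirror descent step that makes the scheme efficient on a convex hull.

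## 6 Comparison with Passive Learning

Both exponents in Theorem 1 are tight. Suppose $|f|\ge\gamma$.

Where $\hat f$ has the wrong sign, $|f|\le(\hat f-f)^2/\gamma$. By (1) with $p\equiv1$, passive SMD therefore needs only $O(\log(M)/(\gamma\varepsilon)^2)$ labels.

With the membership oracle, draw $T=O(\log(M)/(\gamma^2\varepsilon))$ random points. Recover $y_t=\operatorname{sgn}f(x_t)$ at each by a majority of $O(\gamma^{-2}\log T)$ labels (Kääriäinen, 2006). Update with $g_t=-y_tb(x_t)$ only when $y_tf_t(x_t)\le0$. Lemma 3 with $\eta=\gamma/2$ bounds the number of updates by $4\log(M)/\gamma^2$. So a random iterate has excess error at most $\varepsilon$ with probability $2/3$.

On the problems of Theorem 1, the label counts are as follows, for every constant $\delta>0$.

| Learner | Labels needed | Labels sufficient |
|---|---|---|
| SMD, given the right query rule | | $\mathrm{polylog}(1/\varepsilon)$ |
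| Efficient, membership oracle | $\varepsilon^{-1+\delta}$ | $\tilde O(\varepsilon^{-1})$, on random points |
| Efficient, pool or stream | $\varepsilon^{-2+\delta}$ | $\tilde O(\varepsilon^{-2})$, by passive SMD |

## 7 Conclusions and Discussions

An aggregation problem can offer exponential label savings that no efficient learner can find. Savings that can be certified are always within reach, up to squaring. Two questions remain.

**Fewer models.** Our instances take $M$ to be a large power of $1/\varepsilon$. We do not know the smallest $M$ for which the exponent $2$ is forced.

**Surrogate risk.** Theorem 1 concerns classification error. We do not know whether choosing queries is also hard when the goal is small excess squared risk.

## Appendix A: Supporting Lemmas

The first lemma is the standard regret bound for exponential weights.

**Lemma 3.** *Let $\theta_0$ be uniform, $\theta_{t,j}\propto\theta_{t-1,j}e^{-\eta g_{t,j}}$, and $\eta|g_{t,j}|\le1$. Then for all $\theta\in\Delta_M$,*
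$$\sum_t\langle g_t,\theta_{t-1}-\theta\rangle\le\frac{\log M}\eta+\eta\sum_t\sum_j\theta_{t-1,j}g_{t,j}^2.$$

*Proof.* Let $\Psi_t=\log\sum_j\exp(-\eta\sum_{l\le t}g_{l,j})$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
$$\Psi_t-\Psi_{t-1}\le-\eta\langle g_t,\theta_{t-1}\rangle+\eta^2\sum_j\theta_{t-1,j}g_{t,j}^2.$$
Sum over $t$, and use $\Psi_0=\log M$ and $\Psi_t\ge-\eta\sum_{l\le t}\langle g_l,\theta\rangle$. ∎

**Proof of Lemma 1.** We use hypercontractivity (O'Donnell, 2014, Theorem 9.21): a polynomial $\psi$ of degree at most $d$ in independent uniform signs satisfies $\|\psi\|_\ell\le(\ell-1)^{d/2}\|\psi\|_2$ for all $\ell\ge2$. Put
$$d=3r,\qquad\ell=\log N,\qquad\sigma=\frac{\gamma}{4e\,\ell^{d/2}},\qquad k=\lceil50/\sigma^2\rceil.$$
Let $\mathcal G$ be the family of averages of $k$ elements of $\pm\mathcal B$. It is indexed by $(2M)^k$ tuples that do not depend on the matrices. Let $H=k\log(2M)+\log N=O(\log^{d+1}N)$.

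*Step 1: concentration.* For $U\in\{S,[N]\setminus S\}$, let $P_U$ and $\mathbb E_U$ refer to $P_{\mathcal X}$ conditioned on $x_{a^*}\in U$. The queried points have law $\mu=\frac12P_S+\frac12P_{[N]\setminus S}$.

Fix $\psi\in\mathcal G$ and $U$. Over the random matrices, $\psi(x)$ has the same law for every $x$ with $x_{a^*}\in U$. Let $\xi$ have this law. It is a polynomial of degree at most $d$ in independent uniform signs.

For $\zeta:[-1,1]\to[0,1]$, write $\bar\zeta=\mathbb E\zeta(\xi)$. We claim that for all real $\tau$,
$$\mathbb E\exp\big(\tau|U|\,\mathbb E_U\zeta(\psi)\big)\le\exp\big(|U|\bar\zeta(e^\tau-1)\big).\tag{3}$$
This is Hoeffding's (1963) argument for U-statistics. Given shifts $(o_a)_{a\ne a^*}$, consider the $|U|$ points with $x_{a^*}=i$ and $x_a=i+o_a \bmod N$, for $i\in U$. They use disjoint rows, so the sum of $\zeta(\psi)$ over them is a sum of $|U|$ i.i.d. variables in $[0,1]$. That sum satisfies the bound in (3). Its average over all shifts is $|U|\,\mathbb E_U\zeta(\psi)$, so Jensen's inequality gives (3).

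*Step 2: members of $\mathcal G$ with small norm are rarely large.* There are two cases.

- Suppose $\|\xi\|_2>\sigma$. Take $\zeta(u)=u^2$ and $\tau=-1$ in (3). Then $\mathbb E_U\psi^2\ge\sigma^2/2$, except with probability $e^{-|U|\sigma^2/8}$. By (2), this is at most $e^{-H}$ for large $N$.
- Suppose $\|\xi\|_2\le\sigma$. Hypercontractivity and Markov's inequality give $\mathbb P(|\xi|\ge\gamma/4)\le e^{-\ell}=1/N$. Take $\zeta(u)=\mathbf 1\{|u|\ge\gamma/4\}$ and $\tau=1$. Then $|U|\,P_U(|\psi|\ge\gamma/4)\le H+2$, except with probability $e^{-H}$.

By a union bound, with probability at least $1-2/N$ the relevant conclusion holds for every $\psi$ and both sets $U$. We work on this event.

If $\|\psi\|_\mu<\sigma/2$, then $\mathbb E_U\psi^2<\sigma^2/2$ for both $U$, so both fall in the second case. Hence
$$\psi\in\mathcal G,\ \|\psi\|_\mu<\sigma/2\quad\Longrightarrow\quad P_{\mathcal X}(|\psi|\ge\gamma/4)\le(2H+4)/N.\tag{4}$$

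*Step 3: all aggregates.* Let $f,f'\in\mathcal F$ satisfy $\|f'-f\|_\mu\le\sigma/2$. The function $\chi=(f'-f)/2$ lies in the convex hull of $\pm\mathcal B$. Following Maurey (Pisier, 1981), let $\psi$ be the average of $k$ independent signed models, each with mean $\chi$. Then
$$\mathbb E\|\psi-\chi\|_\mu^2\le1/k,\qquad\mathbb E\,P_{\mathcal X}(|\psi-\chi|\ge\gamma/4)\le2e^{-k\gamma^2/32}.$$
By Markov's inequality, some $\psi\in\mathcal G$ is within a factor $3$ of both bounds. It has $\|\psi-\chi\|_\mu<\sigma/4$ and $P_{\mathcal X}(|\psi-\chi|\ge\gamma/4)\le1/N$. Thus $\|\psi\|_\mu<\sigma/2$, and (4) gives
$$P_{\mathcal X}(|f'-f|\ge\gamma)\le(2H+5)/N.$$

Finally, take $n=\lceil160^2\log(M)/\sigma^4\rceil=O(\log^{2d+1}N)$. By (1) and Markov's inequality, $\|\hat f-f\|_\mu\le\sigma/2$ with probability at least $9/10$. Apply Step 3 with $f'=\hat f$. ∎

**Lemma 4.** *Consider a procedure that makes $n$ adaptive membership queries $z_1,\dots,z_n$. Suppose an event has probability at least $0.4$ under the regression function $f_t$ and at most $0.1$ under $f'$. Then $\mathbb E_{f_t}\sum_l\rho_t(f',z_l)\ge c_0$.*

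*Proof.* Suppose not, and let $\alpha=1/100$. Halt the procedure just before any query that would bring $\sum_l\rho_t(f',z_l)$ above $\alpha^2/2=10c_0$. Under $f_t$, this happens with probability at most $0.1$. So the event occurs without a halt with probability at least $0.3$.

Let $\tilde f=(1-\alpha/n)f_t$. The halted runs under $f_t$ and $\tilde f$ are within $\alpha/2$ in total variation. Also,
$$1-\tilde f^2\ge\max\{1-f_t^2,\ \alpha/n\}\ge\alpha v_t/2.$$
The Kullback–Leibler divergence of a label with mean $f'(z)$ from one with mean $\tilde f(z)$ is at most their chi-squared divergence, which is
$$\frac{(f'(z)-\tilde f(z))^2}{1-\tilde f(z)^2}\le\frac{4\rho_t(f',z)}{\alpha}+\frac{2\alpha}{n}.$$
These terms sum to at most $4\alpha$ along any halted run. By Pinsker's inequality, the halted runs under $f'$ and $\tilde f$ are within $\sqrt{2\alpha}$ in total variation. So the event has probability at least $0.3-\alpha/2-\sqrt{2\alpha}>0.1$ under $f'$, a contradiction. ∎
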